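# A Short Proof of the Crossed-Derivative Bound for Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a model whose inputs are independent and whose input distributions satisfy a Poincaré inequality. For a square-integrable model with square-integrable first-order and crossed second-order derivatives, Roustant, Fruth, Iooss and Kuhnt bounded the superset importance of two inputs by a constant times the mean square of the crossed derivative. The best constant is the product of the two optimal Poincaré constants. We give a short proof of this theorem and of its analogue for any set of inputs. The proof is an induction whose step subtracts two slices of the model and applies the Poincaré inequality once. It differentiates no term of the Sobol-Hoeffding decomposition, uses no multi-point formula for the superset importance, and does not require the optimal constants to be attained.

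*Keywords:* Sensitivity analysis, Superset importance, Crossed derivatives, Poincaré inequality, Sobol-Hoeffding decomposition

## 1. Introduction

A numerical model with many uncertain inputs is easier to study once one knows which inputs act together. For independent inputs, the Sobol-Hoeffding decomposition [2, 4, 12] assigns a share of the output variance to each group of inputs. Adding the shares of all groups that contain a given set yields the superset importance of that set [5, 9]. This quantity can be expensive to estimate, which motivates upper bounds based on derivatives.

For a single input, such a bound is provided by the derivative-based global sensitivity measure (DGSM), as shown in [13] for uniform and normal inputs and in [8] for a wider class. Roustant, Fruth, Iooss and Kuhnt [11, Theorem 1] obtained the sharp bound for a pair of inputs, in terms of the crossed DGSM considered in [3]. They also noted that the inequality extends to larger sets. Their proof extracts the part of the decomposition that involves both inputs and differentiates it twice. In their Remark 4 they mention, without details, a second route through the finite-difference formula of Liu and Owen [9]. Among later works, [10, Lemma 1] iterates the Poincaré inequality for functions of uniform inputs that are centered in every variable, and [7] derives related bounds from integral representations, for positive continuous densities.

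In this paper we prove the theorem of [11] under its original assumptions, for pairs and larger sets at once. The argument rests on one observation: subtracting two random slices of the model in the variable $x_i$ removes the index $i$ from both sides of the inequality. When no index is left, the inequality is Pythagoras' theorem.

Resampling a variable is a classical device [2, 6, 9], and its iteration is studied in [1]. The suggestion that differences can serve to prove this theorem comes from [11], as does the use of product functions for the best constant. Our contribution is the reduction of the whole inequality to one elementary induction step.

Section 2 sets the notation. Section 3 states and proves the theorem. Section 4 compares the proof with the earlier arguments and gives two examples concerning the steps that it removes. Section 5 concludes.

## 2. Sensitivity measures

### 2.1. Variance-based measures

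Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a product of probability distributions on $\mathbb R$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The Sobol-Hoeffding decomposition [2, 4, 12] of $g\in L^2(\mu)$ is the unique expansion

$$g=\sum_{J\subseteq\{1,\dots,d\}}g_J \tag{1}$$

in which $g_J\in L^2(\mu)$ depends only on the variables $x_k$, $k\in J$, and is centered in each of them: $\int g_J\,d\mu_k(x_k)=0$ for $k\in J$. Its terms are orthogonal. The partial variance and the superset importance of a set $I$ are

$$D_I(g)=\|g_I\|^2,\qquad D_I^{\rm super}(g)=\sum_{J\supseteq I}\|g_J\|^2. \tag{2}$$

We use these formulas for $I=\emptyset$ too, so that the constant term is counted in $D_\emptyset^{\rm super}$.

### 2.2. Derivative-based measures

For a set $I=\{i_1,\dots,i_m\}$ of distinct indices, listed in any fixed order, put $\partial_Ig=\partial_{i_m}\cdots\partial_{i_1}g$, with $\partial_\emptyset g=g$. The crossed DGSM is

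$$\nu_I(g)=\|\partial_Ig\|^2. \tag{3}$$

Derivatives may be classical, or weak when the $\mu_i$ have densities, provided that the same notion is used in (4) below. What matters is that differentiation is linear and acts line by line: $\partial_ig$ is a measurable function whose restriction to almost every line in direction $i$ is the derivative of the restriction of $g$.

## 3. The bound on superset importance by crossed DGSM

The distribution $\mu_i$ satisfies a Poincaré inequality with constant $C(\mu_i)$ if

$$\operatorname{var}_{\mu_i}(u)\le C(\mu_i)\int (u')^2\,d\mu_i\qquad\text{whenever } u,u'\in L^2(\mu_i). \tag{4}$$

The smallest such constant, $C_{\rm opt}(\mu_i)$, is the supremum of $\int u^2d\mu_i\big/\int(u')^2d\mu_i$ over the centered $u\in L^2(\mu_i)$ with $0<\int(u')^2d\mu_i<\infty$.

Apart from Fubini's theorem, our only tool is the following identity, obtained by expanding the square. If $S,T$ are independent with distribution $\mu_i$ and $u\in L^2(\mu_i)$, then

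$$\mathbb E\,[u(S)-u(T)]^2=2\operatorname{var}_{\mu_i}(u). \tag{5}$$

Theorem 1 of [11] is the case $I=\{i,j\}$ of the following statement.

**Theorem 1.** *Let $I=\{i_1,\dots,i_m\}$, and assume that $\mu_i$ satisfies (4) for each $i\in I$. Let $g$ and its successive derivatives $\partial_{i_1}g,\ \partial_{i_2}\partial_{i_1}g,\ \dots,\ \partial_Ig$ belong to $L^2(\mu)$. Then*

$$D_I(g)\le D_I^{\rm super}(g)\le C_I\,\nu_I(g),\qquad\text{where } C_I=\prod_{i\in I}C(\mu_i). \tag{6}$$

*The best constant in the second inequality is $\prod_{i\in I}C_{\rm opt}(\mu_i)$.*

*Proof.* The first inequality is clear from (2). We prove the second by induction on $m$. For $m=0$, both sides equal $\|g\|^2$ by orthogonality.

For $m\ge1$, put $i=i_m$ and $K=I\setminus\{i\}$. Draw $S,T$ independently from $\mu_i$, and set

$$h(\mathbf x):=g(S,\mathbf x_{-i})-g(T,\mathbf x_{-i})=\sum_{J\ni i}\big[g_J(S,\mathbf x_{-i})-g_J(T,\mathbf x_{-i})\big],$$

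where $(s,\mathbf x_{-i})$ denotes $\mathbf x$ with $x_i$ replaced by $s$. By Fubini's theorem, almost surely $h$ satisfies the assumptions for $K$, and the bracket indexed by $J$ is a square-integrable function of $\mathbf x_{J\setminus\{i\}}$, centered in each of these variables. The sum is therefore the decomposition (1) of $h$, and that bracket is $h_{J\setminus\{i\}}$.

As $g_J$ is centered in $x_i$, identity (5) gives $\mathbb E\|h_{J\setminus\{i\}}\|^2=2\|g_J\|^2$. Summing over $J\supseteq I$, we get

$$\mathbb E\,D_K^{\rm super}(h)=2D_I^{\rm super}(g). \tag{7}$$

Next, $\partial_Kh(\mathbf x)=u(S)-u(T)$ with $u=\partial_Kg(\cdot,\mathbf x_{-i})$, and $u'=\partial_Ig(\cdot,\mathbf x_{-i})$. Applying (5) and (4) for almost every $\mathbf x_{-i}$ and integrating, we get

$$\mathbb E\,\nu_K(h)\le 2C(\mu_i)\,\nu_I(g). \tag{8}$$

By induction, $D_K^{\rm super}(h)\le C_K\,\nu_K(h)$ almost surely. Taking expectations gives (6).

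For the best constant, take $g(\mathbf x)=\prod_{i\in I}u_i(x_i)$, with each $u_i$ as in the supremum that gives $C_{\rm opt}(\mu_i)$. All first-order and crossed derivatives of $g$ are in $L^2(\mu)$, and $g=g_I$. Hence

$$\frac{D_I(g)}{\nu_I(g)}=\frac{D_I^{\rm super}(g)}{\nu_I(g)}=\prod_{i\in I}\frac{\int u_i^2\,d\mu_i}{\int (u_i')^2\,d\mu_i}.$$

The supremum of the right-hand side is $\prod_{i\in I}C_{\rm opt}(\mu_i)$, so no smaller constant is possible. $\square$

**Remark 1.** *(Intermediate derivatives.)* The intermediate derivatives must exist, but it is enough that $g$ and $\partial_Ig$ be square-integrable. Indeed, the inequality $\mathbb E[u(S)-u(T)]^2\le2C(\mu_i)\int(u')^2d\mu_i$ holds as soon as $u'\in L^2(\mu_i)$. To see this, apply it to the bounded function $N\tanh(u/N)$, whose derivative is at most $|u'|$ in absolute value, and use Fatou's lemma as $N\to\infty$. Thus (8) still holds. It also shows that $\partial_Kh\in L^2(\mu)$ almost surely, as the induction now requires.

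## 4. Comparison and examples

Nothing in this section is needed for the proof of Theorem 1.

### 4.1. Earlier arguments

The proof written in [11] applies (4) first to $G=\sum_{J\supseteq\{i,j\}}g_J$ and then to $\partial_iG$. It relies on three facts:

- (a) the function $G$, which is built from integrals of $g$, inherits the square-integrable derivatives of $g$;
- (b) the derivative $\partial_iG$ is still centered in $x_j$;
- (c) for the best constant, (4) with the optimal constant has a nonconstant case of equality.

Facts (a) and (b) call for an exchange of derivatives and integrals, which is left implicit there, and (c) is taken as a supposition. The proof above uses none of them, since it differentiates only $g$ and differences of two slices of $g$. Sections 4.2 and 4.3 show that (c), and (a) in the classical sense, can fail under the assumptions of the theorem.

The closest argument is the one suggested in [11, Remark 4]. It starts from the formula of [9] (see also [1, Equation (2.6) and the proof of Lemma 3.1]), which for a general nonempty set reads

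$$D_I^{\rm super}(g)=\frac1{2^{|I|}}\iint\Big[\sum_{L\subseteq I}(-1)^{|L|}g(\mathbf z_L,\mathbf x_{-L})\Big]^2d\mu(\mathbf x)\,d\mu(\mathbf z). \tag{9}$$

A complete proof on that route has two stages. One first establishes (9), and then converts its $|I|$ nested differences into derivatives one after another. Our induction needs only the two-point identity (5), and never forms the alternating sum. The two arguments are related, since iterating (7) yields (9). The gain over this route is thus one of economy: the theorem follows from a single step of that iteration, and (9) need not be stated or proved.

### 4.2. An optimal constant that is not attained

Let $\lambda$ be the exponential distribution, with density $e^{-t}$ on $[0,\infty)$. We recall the classical computation of its Poincaré constant. Let $u,u'\in L^2(\lambda)$ and $v=u-u(0)$. The function $v^2e^{-t}$ vanishes at $0$. It also tends to $0$ at infinity, because it is integrable together with its derivative. Hence $\int v^2d\lambda=2\int vv'd\lambda$, and

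$$\operatorname{var}_\lambda(u)\le\int v^2\,d\lambda=4\int(u')^2\,d\lambda-\int(2v'-v)^2\,d\lambda .$$

The last integral vanishes only if $2v'=v$, which forces $v=0$ since $v(0)=0$. So (4) holds with constant $4$, strictly so for every $u$ that is nonconstant on $[0,\infty)$.

For $u(t)=e^{at}$ with $0<a<1/2$, we have $\operatorname{var}_\lambda(u)/\int(u')^2d\lambda=(1-a)^{-2}$, which tends to $4$ as $a\to1/2$. Thus $C_{\rm opt}(\lambda)=4$, and (c) fails. Theorem 1 nevertheless shows that $16$ is the best constant for a pair of such inputs.

### 4.3. A smooth model with a non-differentiable interaction term

In this example derivatives are classical. Take $d=2$, $\mu_1=\frac12\delta_0+\frac12\,\mathcal U[-1,1]$ and $\mu_2=\lambda$. The distribution $\mu_1$ satisfies (4), because

$$\operatorname{var}_{\mu_1}(u)\le\sup_{|t|\le1}\,[u(t)-u(0)]^2\le\int_{-1}^1u'(t)^2\,dt\le4\int(u')^2\,d\mu_1 .$$

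Fix a smooth function $\varphi\ge0$ supported in $(1,2)$, with $\varphi(3/2)=1$. For $k\ge1$, let $\psi_k$ be the multiple of $\varphi(\cdot-k)$ such that $\int\psi_k\,d\lambda=1$. Choose $0<\varepsilon_k\le2^{-k}$ with $\sum_k\varepsilon_k\int[\psi_k^2+(\psi_k')^2]\,d\lambda<\infty$, and define

$$\varphi_k(t)=\varepsilon_k\,\varphi(t/\varepsilon_k),\qquad g(x_1,x_2)=\sum_{k\ge1}\varphi_k(x_1)\,\psi_k(x_2).$$

The sum is locally finite, so $g$ is infinitely differentiable. Its terms have disjoint supports, and $\int[\varphi_k^2+(\varphi_k')^2]\,d\mu_1=O(\varepsilon_k)$. Hence $g$, $\partial_1g$, $\partial_2g$ and $\partial_2\partial_1g$ are in $L^2(\mu)$, and Theorem 1 applies.

However, the partial mean $M(x_1)=\int g\,d\mu_2=\sum_k\varphi_k(x_1)$ vanishes for $x_1\le0$ and satisfies $M(3\varepsilon_k/2)\ge\varepsilon_k$. It therefore has no derivative at $0$. Since $G$ is the sum of $g-M$ and a function of $x_2$, the derivative $\partial_1G$ does not exist on the line $x_1=0$, which has probability $1/2$.

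## 5. Conclusion

For independent inputs satisfying Poincaré inequalities, and a model that is square-integrable together with the relevant derivatives, the bound of [11] follows from Pythagoras' theorem by adding one index at a time. Each index costs one difference of slices and one Poincaré constant. The argument covers sets of any size and asks for no regularity of the terms of the decomposition. The product of the optimal Poincaré constants is the best constant, whether or not they are attained.
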